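# From PDE Back to Newton's Laws: Designed Finite-Range Pair Forces for Smooth Compressible Euler Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the barotropic Euler equations in dimension $n\ge2$, with any smooth pressure law satisfying $P'>0$, are a hydrodynamic limit of Newton's equations for identical particles with a smooth radial pair potential of finite range. The potential is designed: it depends on the pressure law and on a prescribed bound for the deformation of the fluid, but not on the flow or the number of particles. For every smooth periodic flow without vacuum that obeys this bound, particles started near specially prepared zero-temperature states follow the flow with an error of the order of their spacing. No noise, dilute limit, mean-field limit or isotropy assumption is used. The main step is an exact realization theorem. On any compact set of deformations, every stored energy that is a finite sum of smooth functions of polynomials in the Cauchy–Green tensor is the energy of a crystal of identical particles with such a potential. The unit cell is large. With one particle per cell, finite-range forces can only give a fluid of zero pressure.

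## I. Introduction

A fluid is made of particles, yet its equations mention only a density, a velocity and a pressure law. Hilbert's 6th problem asks for the passage from one description to the other. In its most direct form, identical particles obey Newton's laws with a fixed pair force and are observed on ever larger scales of space and time.

Nikitin, Canudas-de-Wit and Frasca [1] approached this problem by their *continuation* method. They enumerate the particles by a multi-index and replace differences by derivatives. The Euler equations follow if the compression tensor is assumed to be a multiple of a rotation. This assumption makes the index map conformal, which for $n\ge3$ leaves only Möbius maps. The distance between the ODE and PDE solutions is left open. Is there a pair force whose continuation is the Euler system without the assumption, and do the particles then follow that system?

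The statistical approach, started by Morrey [2], relies on local thermal equilibrium. It was carried out in [3] with a weak noise added to the dynamics and remains open without noise, see [4]. For hard spheres the Euler equations were derived through the Boltzmann equation [5], in a dilute limit that gives the ideal gas law.

Another approach lets each particle interact with a diverging number of neighbours. Pair forces then give a quadratic pressure [6]. The many-body forces of smoothed particle hydrodynamics give other power laws [7].

For a fixed potential at zero temperature, the known multidimensional limits are elastic solids [8], [9]. Their proofs need a positive shear modulus. Moreover, a simple lattice with central forces obeys the *Cauchy relations*, which exclude most constitutive laws. It is classical that additional particles in the unit cell can break these relations [10].

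How far a microstructure can change a constitutive law is studied in the theory of metamaterials. Linear laws, including fluid-like ones, are obtained in limits of high contrast [11], [12]. Nonlinear motions can be prescribed with rigid bars and pivots [13], in the tradition of Kempe's linkages [14]. However, these constructions assign different properties to different parts of a structure. Identical particles have only one smooth function of distance at their disposal.

Our idea is to use in reverse the computational graphs by which [1] passes from ODEs to PDE. We start from the constitutive law and build a unit cell that computes it. Auxiliary particles perform additions and multiplications exactly, at finite stiffness and under load. Slender arms allow large deformations of the cell while every interacting distance stays in its own narrow interval, so that one potential can encode all the springs. Auxiliary variables play a similar role in universal spin models [15], and potentials tailored to the distances of a target configuration are known in inverse design [16].

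We obtain the Euler equations with any smooth pressure law satisfying $P'>0$, as well as a dense class of elastic energies. As far as we know, this is the first derivation of multidimensional compressible Euler flow with nonzero pressure from a fixed finite-range pair potential, at fixed density and without noise. The potential is engineered and is valid up to a prescribed deformation. The initial states are specially prepared crystals, which need not be ground states, and the flows are smooth and periodic. We prove nothing about thermal states or natural molecular potentials.

Section II formulates the problem and the theorems. Section III realizes polynomial energies by springs, and Section IV replaces the springs by one potential. Section V proves the convergence of trajectories. Two auxiliary lemmas are placed in the Appendix.

## II. System of Particles

### A. The two descriptions

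Fix $n\ge2$ and let $\varepsilon=1/N$ with $N\in\mathbb N$. The particles have positions $x_{i,\alpha}\in\mathbb R^n$, where $i\in\mathbb Z^n$ and $\alpha\in\{0,\dots,m-1\}$. We require $x_{i+Nz,\alpha}=x_{i,\alpha}+z$ for $z\in\mathbb Z^n$, so there are $mN^n$ particles on the unit torus $\mathbb T^n$. They obey

$$\ddot x_{i,\alpha}=-\frac1\varepsilon\sum_{(j,\beta)\ne(i,\alpha)}V'\!\left(\frac{|x_{i,\alpha}-x_{j,\beta}|}{\varepsilon}\right)\frac{x_{i,\alpha}-x_{j,\beta}}{|x_{i,\alpha}-x_{j,\beta}|}.\tag{1}$$

The force does not depend on the indices. In the microscopic variables $x/\varepsilon$ and $t/\varepsilon$ it does not depend on $N$ either.

The Euler equations are

$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_tu+u\cdot\nabla u+\rho^{-1}\nabla P(\rho)=0.\tag{2}$$

For $L>1$ let $\mathcal K_L=\{F\in\mathbb R^{n\times n}:\det F>0,\ \|F\|\le L,\ \|F^{-1}\|\le L\}$.

**Definition 1.** An *$L$-flow* is a smooth solution of (2) on $[0,T]\times\mathbb T^n$, together with a smooth family of diffeomorphisms $X(t,\cdot)$ of $\mathbb R^n$ that commute with integer translations, such that

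$$\partial_tX=u(t,X),\qquad \rho(t,X)\det F=1,\qquad F:=\partial X/\partial M\in\mathcal K_L.\tag{3}$$

Here $M$ is the continuous index, and $F^{-1}$ is the compression tensor of [1]. Every smooth solution with positive density and unit mass is an $L$-flow for some $L$. Indeed, Moser's theorem [17] provides a diffeomorphism $X(0,\cdot)$ that carries the uniform density to $\rho(0,\cdot)$, and we transport it by $u$.

Let $\varphi'(J)=-P(1/J)$ and $W(F)=\varphi(\det F)$. For any family $X$, with $\rho$ and $u$ defined by (3), the continuity equation holds and

$$\mathcal L(X):=\partial_t^2X-\operatorname{Div}W'(F)=\big(\partial_tu+u\cdot\nabla u+\rho^{-1}\nabla P(\rho)\big)\circ X.\tag{4}$$

Thus a fluid is a medium whose stored energy depends only on $\det F$.

### B. Motivating example

Take one particle per index. Before isotropy is assumed, the continuation in [1] gives $\mathcal L(X)=0$ with $W(F)=\sum_{s\in\mathbb Z^n\setminus0}\psi_s(|Fs|^2)$. We let the smooth functions $\psi_s$ depend on $s$, which covers incomplete interaction topologies.

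**Proposition 1.** *Suppose that this series converges in $C^2$ and equals $\varphi(\det F)$ on a connected open set of matrices with positive determinant. Then $P(\rho)=b\rho^2$ for the corresponding densities. If the sum is finite, then $b=0$.*

*Proof.* Use the entries $G_{kl}$, $k\le l$, of $G=F^TF$ as variables. The operator $4\partial_{11}\partial_{22}-\partial_{12}^2$ annihilates every $\psi_s(s^TGs)$. This is a Cauchy relation. By Jacobi's identity for minors, the same operator maps $\phi(g)$, where $g=\det G$, to $4g\phi''+6\phi'$ times a positive minor of $G$. Hence $W=b_0+bg^{-1/2}$ and $P=b\rho^2$.

Let $E_s$ be the orthogonal projection onto $s^\perp$. The derivative in the direction $E_s$ annihilates the term with index $s$, so the product of these derivatives annihilates a finite sum. Applied to $g^{-1/2}=\pi^{-n/2}\int e^{-z^TGz}dz$, this product gives $\pm\pi^{-n/2}\int\prod_s(z^TE_sz)\,e^{-z^TGz}dz\ne0$. Therefore $b=0$. ∎

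The quadratic law is attained by the infinite-range potentials of Sütő [18]. Any other law requires more particles per index.

### C. Several particles per index

**Theorem 1.** *Let $P\in C^\infty(0,\infty)$ satisfy $P'>0$, and let $L>1$. There exist $m\in\mathbb N$ and $V\in C_c^\infty(0,\infty)$, depending only on $n$, $P$ and $L$, with the following property. For every $L$-flow and every sufficiently large $N$ there is a state of the particles such that each solution of (1) whose initial positions and velocities are within $\varepsilon^{n+5}$ of that state satisfies*

$$|x_{i,\alpha}(t)-X(t,\varepsilon i)|+|\dot x_{i,\alpha}(t)-\partial_tX(t,\varepsilon i)|\le C\varepsilon\tag{5}$$

*for all $i$, $\alpha$ and $t\in[0,T]$. The constant $C$ depends on the flow but not on $N$.*

In particular, the empirical density and momentum converge to $\rho$ and $\rho u$ at rate $\varepsilon$ against Lipschitz test functions.

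The potential comes from a static result for the energies

$$W(F)=\sum_j\varphi_j\big(Q_j(F^TF)\big),\tag{6}$$

where the sum is finite, the $Q_j$ are scalar polynomials and $\varphi_j\in C^\infty(\mathbb R)$. On $\mathcal K_L$ this class contains every smooth fluid energy. It contains all polynomials in $F^TF$, so it is dense in every $C^k$ among the frame-indifferent energies.

We state the result in microscopic units. Call $x_i=x_{i,0}$ the *base particle* of cell $i$, put $a_{i,\pm k}=x_{i\pm e_k}-x_i$, and define

$$w(a)=W\Big(\big(\tfrac12(a_k-a_{-k})\big)_{k=1}^n\Big)+\frac12\Big|\sum_{k=1}^n(a_k+a_{-k})\Big|^2.\tag{7}$$

The second term vanishes under affine deformations and will stabilize short waves. The other particles are written as

$$x_{i,\alpha}=x_i+\Pi_\alpha\big((x_j-x_i)_{|j-i|\le2}\big)+q_{i,\alpha},\qquad\alpha\ge1,\tag{8}$$

with maps $\Pi_\alpha$ to be constructed.

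**Definition 2.** A configuration is *$\delta$-regular* if

1. $x_{i+Nz,\alpha}=x_{i,\alpha}+N\bar Fz$ for some $N$ and some matrix $\bar F$;
2. $|x_j-x_i|\ge|j-i|/(2L)$ and $|q_i|<\delta$ for all $i,j$;
3. for each $i$ there is $F\in\mathcal K_L$ with $|x_j-x_i-F(j-i)|<\delta$ whenever $|j-i|\le1/\delta$.

**Theorem 2.** *For every $W$ of the form (6) and every $L>1$ there exist $m$, $V\in C_c^\infty(0,\infty)$, smooth maps $\Pi_\alpha$ and constants $\delta,c,C>0$ such that every $\delta$-regular configuration has the energy per period*

$$\sum_{\text{pairs}}V(|x_{i,\alpha}-x_{j,\beta}|)=\sum_iw(a_i)+\mathcal Q,\qquad c\sum_i|q_i|^2\le\mathcal Q\le C\sum_i|q_i|^2.\tag{9}$$

*Here $\mathcal Q$ is the sum of the translates of a smooth function of finitely many variables $x_j-x_i$ and $q_j$.*

Thus for $F\in\mathcal K_L$ the crystal $x_i=Fi$, $q=0$ is an equilibrium whose energy per cell is exactly $W(F)$.

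## III. Method for Polynomial Energies

### A. Realizable functions

Let $a=(a_1,\dots,a_k)$ be vectors in $\mathbb R^n$. They range over a neighbourhood of a compact, rotation-invariant set $\mathcal C$ on which $b:=a_1$ does not vanish. An *invariant polynomial* is a polynomial in inner products. An *invariant quadratic form* is a linear combination of inner products.

In Sections III and IV, $\min$ denotes the value at a critical point that has a positive definite Hessian, depends smoothly on the remaining variables and commutes with rotations.

**Definition 3.** A function $g$ is *realizable* if, near $\mathcal C$,

$$g(a)=\min_z\Big[B(a,z)+\sum_jh_j(|z_j|^2)\Big].\tag{10}$$

Here $z$ is a finite list of vectors, $B$ is an invariant quadratic form and the $h_j$ are smooth. Unless $h_j=0$, the minimizing $z_j$ must be nonzero everywhere on $\mathcal C$.

Sums and positive multiples of realizable functions are realizable. If $g(a,p)$ is realizable near the graph of a minimizer $p(a)$, then $\min_pg(a,p)$ is realizable. The joint Hessian is positive definite because one block and its Schur complement are.

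**Definition 4.** A smooth vector function $U(a)$ commuting with rotations is *admissible* if $|p-U(a)|^2$ is realizable on the product of $\mathcal C$ with every closed ball $\{|p|\le r\}$.

The variables themselves are admissible. Admissibility persists when further bounded vector variables are adjoined, which we do without comment.

A spring that holds $p$ near $U$ yields when $p$ is loaded. The next result compensates for this exactly.

**Proposition 2.** *Let $U,U_1,\dots,U_r$ be admissible.*

1. *Every invariant quadratic form in $U_1,\dots,U_r$ is realizable, and every linear combination of them is admissible.*
2. *Constants, $\pm|U|^{2d}$ and $\pm|U|^{2d-2}\,U\cdot U_1$ are realizable for all integers $d\ge1$.*

*Proof.* For an invariant quadratic form $g$, Lemma 1 in the Appendix gives another one, $h$, such that

$$g(U_1,\dots,U_r)=\min_p\Big[\frac K2\sum_j|p_j-U_j|^2+h(p)\Big].$$

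The bracket is realizable in $(a,p)$. For a linear combination $U_0$, the function $|p-U_0|^2$ is a quadratic form in $p,U_1,\dots,U_r$. This proves the first part.

Suppose that $U$ does not vanish on $\mathcal C$, and let $\psi$ be smooth. After cutting $\psi$ off, Lemma 1 gives $\psi(|U|^2)=\min_p[\frac K2|p-U|^2+h(p)]$ with $h$ radial and a nonzero minimizer. So $\psi(|U|^2)$ is realizable. Taking $U=b$ gives the constants.

For general $U$, the function $|U+sb|^{2d}$ is a polynomial in $s$. Its value at $s=0$ is a fixed linear combination of its values at $2d+1$ large numbers $s$, for which $U+sb$ does not vanish. This realizes $\pm|U|^{2d}$. Likewise, $2d|U|^{2d-2}U\cdot U_1$ is the derivative of $|U+sU_1|^{2d}$ at $s=0$, which equals a finite difference of its values. ∎

### B. Products

**Proposition 3.** *Every finite sum of functions $\varphi(Q(a))$, with $Q$ an invariant polynomial and $\varphi$ smooth, is realizable.*

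*Proof.* If $U$ is admissible, so is $|U|^2U$, because Proposition 2 applies to each term of

$$\big|p-|U|^2U\big|^2=|p|^2-2|U|^2U\cdot p+|U|^6.$$

By polarization, admissible functions are closed under

$$\{U_1,U_2,U_3\}=(U_1\cdot U_2)U_3+(U_2\cdot U_3)U_1+(U_3\cdot U_1)U_2.$$

The map $\{U,U,\cdot\}$ has the matrix $|U|^2I+2UU^T$, whose square is $|U|^4I+8|U|^2UU^T$. Hence

$$3|U|^4U_1=4\{|U|^2U,U,U_1\}-\{U,U,\{U,U,U_1\}\}.\tag{11}$$

Call a scalar function a *multiplier* if multiplication by it preserves admissibility, also after variables are adjoined. Multipliers form an algebra. By (11) it contains $|U|^4$ for every admissible $U$. It therefore contains $\pi(U_1,U_2,U_3,U_4)$, where $\pi$ is the symmetric four-linear form with $\pi(U,U,U,U)=|U|^4$.

Next we divide by $\mu=|b|^4$. For admissible $U$ put $U_1=\mu p-U$, and choose $C$ so that $\mu_1=C\mu^2-1>0$ on $\mathcal C$. Then

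$$\Big|p-\frac U\mu\Big|^2=\frac{|U_1|^2}{\mu^2}=\min_\xi\big[C|U_1|^2+\mu^2\mu_1\,\xi\cdot\xi-2\mu_1\,\xi\cdot U_1\big].\tag{12}$$

The bracket is a quadratic form in the admissible functions $U_1$, $\xi$, $\mu_1\xi$ and $\mu^2\mu_1\xi$. Thus $|b|^{-4}$ is a multiplier, and so is

$$\frac{a_j\cdot a_l}{|b|^2}=\frac{3\pi(b,b,a_j,a_l)}{|b|^4}-\frac{2\pi(b,b,b,a_j)\,\pi(b,b,b,a_l)}{|b|^8}.\tag{13}$$

A product of $d$ inner products equals $|b|^{2d-2}\,b\cdot(\mu_2b)$, where $\mu_2$ is a product of $d$ multipliers (13). By Proposition 2 it is realizable with either sign. Hence all invariant polynomials are realizable.

Finally, write $|\xi\wedge b|^2=|\xi|^2|b|^2-(\xi\cdot b)^2$. After shifting $Q$ and cutting $\varphi$ off, we may assume that $Q\ge2$ on $\mathcal C$ and that $\varphi$ has compact support. Lemma 1 in one variable gives

$$\varphi(Q)=\min_\xi\Big[\frac K2(|\xi|^2-Q)^2+|\xi\wedge b|^2+h(|\xi|^2)\Big].\tag{14}$$

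The minimizer is the positive multiple of $b$ with $|\xi|^2=Q-\varphi'(Q)/K$, which is at least $1$ for large $K$. The outer terms make the Hessian positive along $b$, and the middle term makes it positive across $b$. The first two terms are invariant polynomials, so the proof is complete. ∎

### C. From vectors to springs

A *spring* is a smooth function of the distance between two specified particles.

**Proposition 4.** *Fix a degree $d$ and distinct points $x^0_1,\dots,x^0_k$ that affinely span $\mathbb R^n$. There is a finite set of auxiliary particles with positions $y^*(x)$, defined smoothly for $x$ near the rigid motions of $x^0$ and commuting with rigid motions, such that the following holds. For every invariant polynomial $Q$ of degree at most $d$ in the differences $x_l-x_{l'}$, some system of springs has the minimum energy $Q(x)$, attained at $y^*(x)$. No spring joins two of the original particles.*

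*At $x=x^0$ the auxiliary particles are of two kinds:*

- *dimers, located at $\gamma$ and $\gamma+\theta\zeta$ with a fixed $\zeta\ne0$;*
- *relays, located at $x_l^0+\theta\zeta$ with $\zeta=x^0_{l'}-x^0_l$, and joined only to $x_l$ and $x_{l'}$.*

*Each dimer has its own parameters $(\gamma,\theta)$ and each relay its own $\theta$. They may be chosen freely in an open set, before $Q$ is given.*

*Proof.* List the monomials of degree at most $d$, each with both signs, and represent them by (10) on the rotation orbit of the reference differences. Every $Q$ is a combination of them with strictly positive coefficients. This represents $Q$ with a minimizer $z$ independent of $Q$. If some $z_j$ vanishes on the orbit, then $h_j=0$ and we use $z_j+b$ as the variable instead.

For each $z_j$ introduce two particles $y_j,y_j'$ and set $z_j=(y_j'-y_j)/\theta_j$. Add the energy $|y_j-\sum_l\beta_{jl}x_l|^2$, where $\sum_l\beta_{jl}=1$ and $\sum_l\beta_{jl}x_l^0=\gamma_j$. The minimum is unchanged. Each $h_j$ is now a spring. The rest is a linear combination of inner products of differences, hence of squared distances.

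It remains to remove the quadratic springs between original particles. We have

$$(1-\theta)|y-x_l|^2+\theta|y-x_{l'}|^2=|y-(1-\theta)x_l-\theta x_{l'}|^2+\theta(1-\theta)|x_l-x_{l'}|^2.\tag{15}$$

For each pair take two relays, one with $0<\theta<1$ and one with $\theta>1$. Positive multiples of their energies produce any required coefficient of $|x_l-x_{l'}|^2$. ∎

## IV. Extension to Identical Particles

One potential can replace all the springs if the length of each spring stays in an interval that no other kind of pair enters. Under a large affine deformation this fails. We therefore arrange the particles along thin arms that bend gently.

### A. Clusters on a grid

Apply Proposition 3 to $w$ on the set $\{a_{\pm k}=\pm Fe_k:F\in\mathcal K_L\}$. Then apply Lemma 1 to the resulting form $B$ in the variable $a$. We obtain

$$w(a)=\min_{Z,z}\Big[\frac K2\sum_{k,\pm}|Z_{\pm k}-a_{\pm k}|^2+\tilde B(Z,z)+\sum_jh_j(|z_j|^2)\Big],\tag{16}$$

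where $\tilde B$ is an invariant quadratic form and the $h_j$ may be taken compactly supported. Fix also the constant $\Lambda$ and the matrix polynomials $A_k$ of Lemma 2 in the Appendix. A large integer $\nu$ and a small $\lambda>0$ will be chosen last.

The *sites* are the points of $\mathbb Z^n$ with at most one coordinate not divisible by $\nu$. Sites at distance one form a *link*, and the points $\nu i$ are *junctions*. Cell $i$ consists of the junction $\nu i$ and the $n$ *arms* $\nu i+le_k$, $0<l<\nu$.

At each site we place a cluster of *primary* particles:

$$y+Rc_\alpha\quad(0\le\alpha\le n),\qquad y+Rc_\alpha+\lambda\omega_\alpha\quad(\alpha>n).\tag{17}$$

The offsets $c_\alpha$ are fixed and $c_0,\dots,c_n$ are affinely independent. Thus (17) is an invertible linear change from particle positions to a point $y$, a matrix $R$ and vectors $\omega_\alpha$, which we call *registers*.

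The registers of an arm site hold the columns of a matrix $S$, two vectors $Z^+,Z^-$, and a vector $\omega$. We use $\tau=R^T\omega$ as a counter. The registers of a junction hold a matrix $S$ and the vectors $Z_{\pm k},z_j$ of (16). A junction also has one extra primary particle $y+\xi_j$ for each $h_j$, with offset $\hat c_j$.

All junctions use one list of offsets, with $c_0=0$, and all arm sites use another. We choose the lists generically. Then the offsets are distinct modulo $\mathbb Z^n$, and each $|\hat c_j|$ differs from every other distance between their integer translates.

The particle $y$ of a junction is the base particle. At the end all lengths will be multiplied by $\ell=\Lambda/\nu$, so we put $a_{i,\pm k}=\ell(y_{\nu(i\pm e_k)}-y_{\nu i})$.

### B. Energy of the clusters

Number the sites along arm $k$ of cell $i$ by $l=0,\dots,\nu$, including both junctions, and set $\tau_0=0$. The energy has three kinds of terms.

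The *shape terms* are the squared norms of

$$\begin{aligned}&R_l^TR_l-I,\quad \operatorname{skew}\big(R_l^TS_lA_k(\tau_l\cdot e_1,S_l^TS_l)\big)&&(0\le l<\nu),\\ &S_l-S_{l-1},\quad \tau_l-\tau_{l-1}-e_1/\nu&&(0<l<\nu),\\ &y_l-y_{l-1}-R_{l-1}e_k&&(0<l\le\nu).\end{aligned}\tag{18}$$

The *signal terms* are

$$\frac{K\nu}2\sum_\pm\sum_{l=1}^\nu\big|Z^\pm_{l-1}-Z^\pm_l-\ell(y_l-y_{l-1})\big|^2.\tag{19}$$

Here $Z_0^+$ is the register $Z_k$ of the initial junction, $Z_\nu^-$ is the register $Z_{-k}$ of the final junction, and $Z_\nu^+=Z_0^-=0$.

The *junction terms* are

$$\tilde B(Z,z)+\sum_j\Big[\frac{K'}2(t_j-|z_j|^2)^2+|\xi_j\wedge R\hat c_j|^2+\tilde h_j(t_j)\Big],\qquad t_j=\frac{|\xi_j|^2-|\hat c_j|^2}{\lambda},\tag{20}$$

where Lemma 1 gives $K'$ and $\tilde h_j$ from $h_j$.

Fix the base particles and minimize in four stages.

1. As in (14), minimization over $\xi_j$ turns each bracket in (20) into $h_j(|z_j|^2)$. When $R$ is a rotation, the minimizer is $R\hat c_j+O(\lambda)$.

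2. Minimization over the interior vectors $Z_l^\pm$ turns (19) into $\frac K2|Z_k-a_{i,k}|^2+\frac K2|Z_{-k}-a_{i+e_k,-k}|^2$. This does not depend on the shape of the arm.

3. By (16), minimization over the registers $Z,z$ of junction $i$ gives $w(a_i)$.

4. The shape terms of cell $i$ vanish if $S_l=S$, $\tau_l=le_1/\nu$ and $R_l=\mathcal R_k(l/\nu,S)$, with $y_l$ given by the last line of (18). Here $\mathcal R_k(\sigma,S)$ is the rotation in the polar decomposition of $SA_k(\sigma,S^TS)$. The arms must reach the next junctions, which means

$$\frac\Lambda\nu\sum_{l=0}^{\nu-1}\mathcal R_k(l/\nu,S)e_k=a_{i,k},\qquad k=1,\dots,n.\tag{21}$$

By Lemma 2, equations (21) determine $S$ and have an invertible derivative in $S$. The first line of (18) also determines $R_l$ to first order. Indeed, a variation $R_l\Omega$ must satisfy $\Omega^T=-\Omega$ and $\Omega H+H\Omega=0$ with $H$ positive definite, so $\Omega=0$. Hence the linearization of (18) is injective, and the last minimum is nondegenerate too.

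The minimum energy is therefore exactly $\sum_iw(a_i)$.

### C. One potential

The terms $\tilde h_j(t_j)$ are already springs. Every other term is an invariant polynomial in the particles of one link. Assign the terms of an arm site to the link preceding it, and those of a junction to its outgoing links. Then there are $3n$ types of links: first, middle and last in each direction. Links of one type carry the same polynomial. Its coefficients depend on $\nu$ and $\lambda$, but its degree is bounded independently of them.

Apply Proposition 4 to each type, with the *reference configuration* $y_v=v$, $R_v=I$, zero registers and $\xi_j=\hat c_j$. The auxiliary positions $y^*$ and their domain do not depend on $\nu$ or $\lambda$.

Every particle now has a label $\alpha$, from a finite list independent of $\nu$, and a site $v$. For an auxiliary particle, $v$ is the initial site of its link. Write its reference position as $v+c_\alpha$. The *class* of an unordered pair consists of the two labels and the difference of the sites. Pairs of one class carry the same spring or no spring, because every spring other than $\tilde h_j$ has an auxiliary end, whose label determines the type of its link.

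We next separate the classes by length. The vector $d=v'-v+c_{\alpha'}-c_\alpha$ of a class, defined up to sign, is an affine function of the parameters $\gamma,\theta$. Suppose that $d$ belongs to a spring and that $|d|^2=|d'|^2$ identically in the parameters.

- If the spring joins a dimer to a particle outside it, differentiation in the parameter $\gamma$ of that dimer gives $d'=\pm d$.
- If it lies inside a dimer or ends at a relay, then $d=\pm(\theta-\theta_0)\zeta$. So $d'$ vanishes for $\theta=\theta_0$. Since $\theta$ enters only through $\theta\zeta$, again $d'=\pm d$.

In both cases the parameters present in $d$ identify the auxiliary labels. The constant term identifies the rest of the class, because the primary offsets are distinct modulo $\mathbb Z^n$. Hence the two classes coincide. The remaining springs have the constant lengths $|\hat c_j|$, which differ from all other constant lengths by our choice of offsets.

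Thus, for generic parameters, no class has length zero and every spring has a length shared by no other class. Only finitely many classes are shorter than a given bound. So there is $\eta_0>0$ such that each spring length is more than $4\eta_0$ away from zero and from all other class lengths.

Define $V$ to equal the potential of each spring within $\eta_0$ of its reference length, and to vanish at distance at least $2\eta_0$ from all these lengths. Then $V\in C_c^\infty(0,\infty)$. The intervals used here do not depend on $\nu$ or $\lambda$.

*Proof of Theorem 2.* Consider the minimizing configuration for $a_{i,\pm k}=\pm Fe_k$ with $F\in\mathcal K_L$. All cells have the same $S$, and $\mathcal R_k(0,S)=\mathcal R_k(1,S)$ is the polar factor of $S$. Hence $R_v$ changes by $O(1/\nu)$ along every link, including those at junctions. The register values do not depend on $\lambda$. Therefore every portion of bounded diameter in the graph of sites is arbitrarily close to a rigid motion of its reference configuration, uniformly in $F$, once $\nu$ is large and then $\lambda$ is small.

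By Lemma 2, $|y_v-y_{v'}|\ge c_0\operatorname{dist}(v,v')$ for the graph distance. So there is $r_1$, independent of $\nu$ and $\lambda$, such that pairs with $\operatorname{dist}(v,v')>r_1$ are at least one unit beyond the range of $V$. Fix $\nu$ and $\lambda$ so that every link lies in the domain of Proposition 4 and all other distances are within $\eta_0/2$ of their reference values. Then $V$ acts on each spring with the right potential and on no other pair.

Rescale lengths by $\ell$, and let $m$ be the number of particles per cell. The minimizing positions in cell $i$ depend only on the base particles with $|j-i|\le2$. This defines the maps $\Pi_\alpha$.

In a $\delta$-regular configuration, cells with distant indices do not interact, by condition 2 of Definition 2. Among the other cells all distances are within $O(\delta)$ of those just considered. For small $\delta$, the energy of $V$ therefore equals the energy of the springs.

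We minimized this energy in five stages: over the auxiliary particles, and then as in Section IV-B. At each stage the variables split into independent blocks of bounded size with uniformly positive Hessians. So $\mathcal Q$ is comparable to the sum of the squared deviations from the successive minimizers. Each minimizer is a smooth function of boundedly many variables of later stages. The deviations are thus related to $q$ by a triangular system that is Lipschitz in both directions in $\ell^2$, uniformly in $N$. This proves (9). ∎

*Remark 1.* The distances in these configurations are bounded below. One may therefore add any repulsive core of sufficiently small radius to $V$.

## V. Derivation of the Euler Equations

Apply Theorem 2 to the fluid energy, multiply $V$ by $m$, and return to macroscopic units. Let $D_k$ be the centred difference quotients and $\Delta$ the discrete Laplacian on the grid $\varepsilon\mathbb Z^n$. Denote by $\mathbf x=\Xi(x,q)$ the scaled form of (8),

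$$x_{i,\alpha}=x_i+\varepsilon(\Pi_{i,\alpha}+q_{i,\alpha}),$$

where $\Pi_{i,\alpha}$ is $\Pi_\alpha$ evaluated at the quotients $(x_j-x_i)/\varepsilon$. System (1) reads $\ddot{\mathbf x}=-\nabla\mathcal U(\mathbf x)$, and on regular configurations

$$\mathcal U\circ\Xi=m\sum_i\Big(W(Dx_i)+\frac{\varepsilon^2}2|\Delta x_i|^2\Big)+\mathcal Q.\tag{22}$$

By (9) and Taylor's formula, $\mathcal Q=\sum_{i,j}q_i\cdot\mathcal A_{ij}q_j$. The coefficients have finite range and depend smoothly on nearby quotients and nearby $q$.

We follow Strang's scheme [19], used for solids in [8], which combines an accurate approximate solution with linear stability. The stability step needs a different argument, since a fluid has no shear stiffness.

### A. Continuation to high order

**Proposition 5.** *There are smooth periodic fields $X_p,q_p$ such that sampling*

$$X^\varepsilon=X+\sum_{p=1}^{n+4}\varepsilon^pX_p,\qquad q^\varepsilon=\sum_{p=1}^{n+4}\varepsilon^pq_p$$

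*at $M=\varepsilon i$ and applying $\Xi$ gives a motion $\mathbf x^\varepsilon$ whose residual $\ddot{\mathbf x}^\varepsilon+\nabla\mathcal U(\mathbf x^\varepsilon)$ is uniformly $O(\varepsilon^{n+4})$, together with its time derivative.*

*Proof.* For small $\varepsilon$, such configurations and all sufficiently close ones are regular in microscopic units. Multiplying Newton's equations by the transposed derivative of $\Xi$ gives

$$\begin{aligned}&\varepsilon\ddot x_{i,\alpha}+\partial_{q_{i,\alpha}}\mathcal Q=0\qquad(\alpha\ge1),\\ &\sum_\alpha\ddot x_{i,\alpha}+\varepsilon\sum_j\sum_{\alpha\ge1}\Big(\frac{\partial\Pi_{j,\alpha}}{\partial x_i}\Big)^T\ddot x_{j,\alpha}+\partial_{x_i}(\mathcal U\circ\Xi)=0.\end{aligned}\tag{23}$$

Base positions enter $\Pi$ and (22) only through quotients. So each derivative in $x_i$, after summation over cells, is a finite sum of difference quotients. On sampled smooth fields the left sides of (23) are therefore smooth in $(t,M,\varepsilon)$ up to $\varepsilon=0$. Apart from terms with a factor $\varepsilon$ and terms quadratic in $q^\varepsilon$, they equal

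$$\mathcal A_0(\partial X^\varepsilon/\partial M)\,q^\varepsilon\qquad\text{and}\qquad m\mathcal L(X^\varepsilon).$$

Here $\mathcal A_0(F)$ is the Hessian of $\mathcal Q$ per cell for the affine state $F$ and constant $q$. It is positive definite by (9).

At order $\varepsilon^0$ the equations hold by (4). At order $\varepsilon^p$ they prescribe $\mathcal A_0(F)q_p$ and $\mathcal L'(X)X_p$ in terms of the fields with smaller indices. The first equation is algebraic.

To solve $\mathcal L'(X)X_p=g$, write $X_p=y\circ X$. The induced variations of the Eulerian fields are

$$\delta\rho=-\nabla\cdot(\rho y),\qquad\delta u=\partial_ty+u\cdot\nabla y-y\cdot\nabla u,$$

and they satisfy the linearized continuity equation. Since $P'>0$, the linearization of (2) is symmetrizable hyperbolic. With zero initial data and the smooth force $g\circ X^{-1}$, it has a smooth solution $(\rho_1,u_1)$ on $[0,T]$, see [20]. Solve the transport equation $\delta u=u_1$ with $y(0)=0$. Then $\delta\rho=\rho_1$ by uniqueness for the continuity equation, and linearizing (4) gives $\mathcal L'(X)X_p=g$.

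The residuals in (23) are now $O(\varepsilon^{n+5})$. Recovering the residual of each particle loses one factor $\varepsilon$. ∎

### B. Stability without shear stiffness

Use the inner product $\langle y,y'\rangle=\varepsilon^n\sum_iy_i\cdot y_i'$ over one period, and put $\|y\|_1^2=\|y\|^2-\langle\Delta y,y\rangle$. This norm controls all difference quotients of bounded range. Let $H(t)$ be the Hessian of $\mathcal U$ at $\mathbf x^\varepsilon(t)$, and write $F=F(t,\varepsilon i)$.

We measure displacements in the index space, setting

$$Y=\mathcal T(t)(\eta,r):=\Xi'(F\eta,r),$$

where the derivative $\Xi'$ is taken at the approximate solution. In the variables $(\eta,\varepsilon r)$ this operator is block triangular. It is uniformly bounded, together with its inverse and its time derivatives. Thus $\|Y\|$ is comparable to $\|\eta\|+\varepsilon\|r\|$, and the operators $\Omega=\dot{\mathcal T}\mathcal T^{-1}$ and $\dot\Omega$ are uniformly bounded.

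With $\operatorname{div}\eta=\sum_kD_k\eta^k$, define

$$\mathcal N^2=\|\eta\|^2+\|\operatorname{div}\eta\|^2+\varepsilon^2\|\Delta\eta\|^2+\|r\|^2,\qquad\mathcal B=\langle HY,Y\rangle.$$

Then $c\|Y\|\le\mathcal N\le C\|Y\|/\varepsilon$. Let $\partial_t\mathcal B$ denote the time derivative at fixed $(\eta,r)$.

**Proposition 6.** *There are positive constants $c,C,C_0$ such that, for small $\varepsilon$,*

$$c\mathcal N^2\le\mathcal B+C_0\|Y\|^2\le C\mathcal N^2,\qquad|\partial_t\mathcal B|\le C\mathcal N^2.\tag{24}$$

*Proof.* Call a quadratic form *negligible* if it and its time derivative are bounded by $C(\|\eta\|\mathcal N+\varepsilon\mathcal N^2)$. Write $\equiv$ for equality up to such forms. Since

$$\varepsilon\|\eta\|_1^2\le\varepsilon\|\eta\|^2+\varepsilon\|\Delta\eta\|\,\|\eta\|\le2\|\eta\|\mathcal N,$$

errors of size $\varepsilon(\|\eta\|_1^2+\|r\|^2)$ satisfy this bound. For a smooth coefficient $f$ we also have

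$$\|D_k(f\eta)-fD_k\eta-(\partial_kf)\eta\|\le C\varepsilon\|\eta\|_1\le C\|\eta\|.\tag{25}$$

This remainder is linear in $f$, so its time derivative obeys the same estimate. Every coefficient of size $O(\varepsilon)$ below also has a time derivative of that size.

Put $y=F\eta$. By the chain rule, $\mathcal B$ equals the second variation of (22) in the direction $(y,r)$, minus the pairing of $\nabla\mathcal U$ with the second variation of $\Xi$. The forces $\nabla\mathcal U$ and their time derivatives are bounded by Proposition 5, so this pairing is $O(\varepsilon\|y\|_1^2)$.

Furthermore, $q^\varepsilon=O(\varepsilon)$, $DX^\varepsilon=F+O(\varepsilon)$ and $\varepsilon\Delta y=\varepsilon F\Delta\eta+O(\|\eta\|)$ in norm. Hence

$$\mathcal B\equiv m\langle W''(F)Dy,Dy\rangle+m\varepsilon^2\|F\Delta\eta\|^2+\langle\mathcal A(t)r,r\rangle.\tag{26}$$

Here $\mathcal A(t)$ is the Hessian of $\mathcal Q$ in $q$ at $q=0$. It is uniformly positive by (9), and it is bounded together with its time derivative.

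By (25) we may replace $Dy$ in (26) by $F\Sigma$. With summation over repeated indices,

$$\Sigma^l{}_k=D_k\eta^l+\Gamma^l_{kj}\eta^j,\qquad\Gamma^l_{kj}=(F^{-1}\partial_k\partial_jX)^l=\Gamma^l_{jk}.$$

Let $J=\det F$ and $f=J\varphi'(J)$. Differentiating $\varphi(J\det(I+s\Sigma))$ twice gives

$$W''(F)[F\Sigma,F\Sigma]=P'(1/J)(\operatorname{tr}\Sigma)^2+f\big((\operatorname{tr}\Sigma)^2-\operatorname{tr}\Sigma^2\big).\tag{27}$$

Up to negligible forms, $(\operatorname{tr}\Sigma)^2$ may be replaced by $(\operatorname{div}\eta)^2$, and $\operatorname{tr}\Sigma^2$ by

$$D_k\eta^l\,D_l\eta^k+2\Gamma^k_{lj}\eta^jD_k\eta^l.$$

The operators $D_k$ commute and are skew-adjoint. For a smooth symmetric matrix $g$ we therefore have

$$2\langle g\eta,D_k\eta\rangle=\langle gD_k\eta-D_k(g\eta),\eta\rangle\equiv0.$$

This removes the term containing $\Gamma$. For the other term, (25) and summation by parts give

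$$\begin{aligned}\langle fD_k\eta^l,D_l\eta^k\rangle&\equiv\langle D_k(f\eta^l),D_l\eta^k\rangle-\langle(\partial_kf)\eta^l,D_l\eta^k\rangle\\ &=\langle\operatorname{div}(f\eta),\operatorname{div}\eta\rangle+\langle\operatorname{div}((\partial_kf)\eta),\eta^k\rangle\\ &\equiv\langle f\operatorname{div}\eta,\operatorname{div}\eta\rangle.\end{aligned}$$

Thus the whole contribution of $f$ in (27) is negligible, and

$$\mathcal B\equiv m\langle P'(1/J)\operatorname{div}\eta,\operatorname{div}\eta\rangle+m\varepsilon^2\|F\Delta\eta\|^2+\langle\mathcal A(t)r,r\rangle.$$

Since $P'>0$ and $\|\eta\|\le C\|Y\|$,Young's inequality gives (24). ∎

### C. Convergence of trajectories

*Proof of Theorem 1.* Take $(\mathbf x^\varepsilon(0),\dot{\mathbf x}^\varepsilon(0))$ as the prepared state. Solutions of (1) exist for all times, because the forces are smooth and bounded for each $N$. The error $Y=\mathbf x-\mathbf x^\varepsilon$ satisfies $\ddot Y+HY=g$, where $g$ collects the residual and the Taylor remainder of the force.

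As long as $\|Y\|\le\varepsilon^{3+n/2}$, we have $\|Y\|_\infty\le\varepsilon^3$, and every particle has a bounded number of neighbours within range. Therefore

$$\|g\|\le C\varepsilon^{n+4}+C\varepsilon^{-3}\|Y\|_\infty\|Y\|\le C\varepsilon^{n+4}+C\|Y\|.$$

Consider the energy

$$\mathcal E=\|\dot Y-\Omega Y\|^2+\langle HY,Y\rangle+C_0\|Y\|^2.$$

By Proposition 6 it is comparable to $\|\dot Y\|^2+\mathcal N^2$. Using $\partial_t\mathcal B=\langle\dot HY,Y\rangle+2\langle HY,\Omega Y\rangle$, we find

$$\dot{\mathcal E}=\partial_t\mathcal B+2\langle\dot Y-\Omega Y,\;g-\dot\Omega Y-\Omega\dot Y\rangle+2C_0\langle Y,\dot Y\rangle\le C\mathcal E+C\varepsilon^{2n+8}.$$

The assumption on the initial data and the bound $\mathcal N\le C\|Y\|/\varepsilon$ give $\mathcal E(0)\le C\varepsilon^{2n+8}$. By Gronwall's inequality,

$$\|Y\|+\|\dot Y\|\le C\varepsilon^{n+4}.$$

For small $\varepsilon$ this is strictly below $\varepsilon^{3+n/2}$, so it holds on all of $[0,T]$. It follows that $\|Y\|_\infty+\|\dot Y\|_\infty\le C\varepsilon^4$. Since $\mathbf x^\varepsilon$ satisfies (5) by construction, so does $\mathbf x$. ∎

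### D. Elastic media

**Corollary 1.** *For every $W$ of the form (6) and every $L>1$ there are $m$ and $V\in C_c^\infty(0,\infty)$ such that the conclusion of Theorem 1 holds for each smooth solution of $\partial_t^2X=\operatorname{Div}W'(F)$ on $[0,T]$ with the following properties. The maps $X(t,\cdot)$ are diffeomorphisms commuting with integer translations, $F\in\mathcal K_L$, and $W''(F)$ is strictly positive on rank-one matrices along the solution.*

*Proof.* Only two steps change. The equations for $X_p$ are now second-order hyperbolic systems with a symmetric, strongly elliptic spatial part, and they have smooth solutions [21].

In Proposition 6, replace $\|\operatorname{div}\eta\|$ by $\|D\eta\|$ in $\mathcal N$. The first term of (26) and its time derivative are then bounded by $C\mathcal N^2$. That term is also at least $c\|D\eta\|^2-C\|\eta\|^2$. For constant $F$ this follows from Parseval's identity, since the symbol of $D$ is a real vector times $\sqrt{-1}$. For variable $F$ it follows by a fixed fine partition of unity, since $D_k$ has bounded commutators with smooth functions. ∎

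*Remark 2 (Swarms).* System (1) can be read as a feedback law for identical double integrators that sense only relative positions within a distance $O(\varepsilon)$. Starting from the prepared formation, such agents reproduce the flows above without knowing their indices or estimating a density.

## VI. Conclusion

A pair force of finite range can have the Euler equations as its continuation, with no isotropy assumption, and the particles then follow the PDE. This is possible for every smooth barotropic law with $P'>0$, on smooth periodic flows of bounded deformation and from prepared zero-temperature data. The same construction realizes a dense class of elastic energies exactly. Hence the Cauchy relations reflect the choice of one particle per cell, and they impose no such constraint on identical particles with central forces.

Our potential depends on the deformation bound, and the unit cell is very large. We do not know whether one finite-range potential can sustain unbounded shear, or how small the cell can be made. Thermal data and flows with shocks remain open.

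## Appendix

The first lemma inverts the envelope of Moreau [22].

**Lemma 1.** *Let $g$ be smooth on $\mathbb R^k$ with bounded Hessian, and let $K>\sup\|g''\|$. There is a smooth $h$ such that*

$$g(U)=\min_p\Big[\frac K2|p-U|^2+h(p)\Big],$$

*with a nondegenerate minimum at $p=U-\nabla g(U)/K$. The function $h$ inherits the orthogonal symmetries of $g$. If $g$ is a quadratic form in $U$ and some parameters, then $h$ is a quadratic form in $p$ and those parameters. If $g$ is radial and $U\ne0$, then $p\ne0$.*

*Proof.* The Hessian of $\phi(U)=\frac K2|U|^2-g(U)$ lies between two positive multiples of the identity. Its Legendre transform $\phi^*$ is therefore smooth with positive definite Hessian. Put $h(p)=\phi^*(Kp)-\frac K2|p|^2$. The bracket equals $\phi^*(Kp)-Kp\cdot U+\frac K2|U|^2$. Its minimum is $g(U)$, attained at $Kp=\nabla\phi(U)$. The other statements follow from this formula and the injectivity of $\nabla\phi$. ∎

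**Lemma 2.** *Given $L$, there are $\Lambda,c_0>0$ and matrix polynomials $A_k(\sigma,G)$ with $A_k(0,G)=A_k(1,G)=I$, such that $\det(SA_k(\sigma,S^TS))>0$ on $[0,1]\times\mathcal K_{2L}$ and the following holds for all large $\nu$.*

1. *For $F$ near $\mathcal K_L$, equations (21) with $a_{i,k}=Fe_k$ have a smooth solution $S(F)\in\mathcal K_{2L}$ that commutes with rotations. Their derivative in $S$ is invertible there.*
2. *For $F\in\mathcal K_L$, the points with increments $\mathcal R_k(l/\nu,S(F))e_k$ along all arms satisfy $|y_v-y_{v'}|\ge c_0\operatorname{dist}(v,v')$.*

*Proof.* Let $F\in\mathcal K_{3L}$ and $G=F^TF$. We first embed the edges of the unit grid as curves of a common length. Let $\Theta$ be the time-one flow of a periodic vector field made of the following pieces, which have disjoint supports.

- Near the origin the field is $-\frac12\chi(x)(\log G)x$, where $\chi$ is supported in $|x|<1/4$ and equals $1$ near $0$.
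- Near the middle third of edge $k$ it is $\beta_k\,g(x_k)\chi_k(x)\,e_{k+1}$, with indices modulo $n$. Here $0\le\beta_k\le1$, $g\in C_c^\infty(1/3,2/3)$ and $|g|\le1/20$. The cutoff $\chi_k$ depends on the transverse coordinates, equals $1$ within distance $1/20$ of the edge and vanishes beyond $1/10$.

The diffeomorphism $\Phi=F\Theta$ sends $i\in\mathbb Z^n$ to $Fi$. Its derivative at these points is the rotation $FG^{-1/2}$. The image of edge $k$ has length

$$C_k(G)+\int_{1/3}^{2/3}\big|Fe_k+\beta_kg'(s)Fe_{k+1}\big|\,ds,$$

which is smooth and convex in $\beta_k$.

Choose $\Lambda$ above all these lengths at $\beta_k=0$. Then choose $g$ of such large variation that they all exceed $\Lambda$ at $\beta_k=1$. By convexity there is a unique $\beta_k(G)$ giving length $\Lambda$, and the derivative in $\beta_k$ is positive there. Hence $\beta_k(G)$ is smooth.

Parametrize each image edge at constant speed by $\sigma\in[0,1]$. The maps $\Phi$ are uniformly bi-Lipschitz, and the path metric of the grid is comparable to the Euclidean one. So any two points of the embedded grid are at distance at least $2c_0$ times their distance along it, for some $c_0>0$.

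Along edge $k$, orthonormalize the columns of $\nabla\Phi$, starting with column $k$. This gives smooth rotations $\mathcal R_k^*(\sigma,F)$, equal to $FG^{-1/2}$ at both ends, such that $\mathcal R_k^*e_k$ is the unit tangent. In particular,

$$\Lambda\int_0^1\mathcal R_k^*(\sigma,F)e_k\,d\sigma=Fe_k.$$

The matrix $A_k^*=F^{-1}\mathcal R_k^*G^{1/2}$ depends only on $(\sigma,G)$ and equals $I$ at both ends. The polar factor of $FA_k^*$ is $\mathcal R_k^*$. Write $A_k^*=I+\sigma(1-\sigma)\tilde A_k$, and obtain $A_k$ by approximating $\tilde A_k$ in $C^1$ by a polynomial, for $F\in\mathcal K_{2L}$.

For a close approximation and large $\nu$, the left side of (21), as a matrix function of $S$, is arbitrarily $C^1$-close to the identity. The contraction principle gives the first statement, with $S(F)$ close to $F$.

The unit tangents of the resulting polygonal arms then differ from those of the embedded grid, enlarged by the factor $\nu/\Lambda$, by at most $c_0$. Integration along a shortest path gives the second statement. ∎
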